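# Efficient Common Saving Policies for Weak and Strong Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of AK economies with linear utility has to follow one saving policy on a finite planning interval. We prove that if the parameters of the family are bounded, then every Pareto efficient policy is bang-bang. Its number of saving periods is bounded by a constant depending only on the product of the horizon and the parameter bound, however many economies there are. For $n$ economies there are at most $n$ saving periods, and for suitable data every maximin policy has at least $\lceil n/2\rceil$. In contrast, every local maximizer of a weighted sum of the welfares of a bounded family has at most one saving period. For unbounded families, efficient policies need not be bang-bang.

## 1. Introduction

The simplest finite horizon version of the optimal economic growth problem has an AK production function and a linear utility function. Huong, Yao and Yen [7] found that it is governed by the barrier $A=\sigma+\lambda$, where $A$ is the total factor productivity, $\sigma$ the rate of labor force, and $\lambda$ the real interest rate. A *weak* economy ($A<\sigma+\lambda$) has only one local solution, which is never to save. *Strong* economies ($A>\sigma+\lambda$) were treated in [8]; there, any saving takes place at the full rate and at the beginning. Existence of solutions in more general models is due to Huong [6], who also raised the question of whether optimal policies have finitely many discontinuities.

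The barrier suggests another question. *What happens when economies on both sides of it must share one saving policy?* This is the situation of a federation with a common investment rule. It is also that of a planner who must commit to a policy without knowing whether the economy is weak or strong. The obvious compromise would be an intermediate propensity to save.

Problems in which one control drives many systems have been studied in general form. Maximum principles are given by Vinter [13] and Scagliotti [11] for the worst case, and by Bettiol and Khalil [2] for the average. Aronna, de Lima Monteiro and Sierra [1] compute singular controls for averaged problems. Ganguly and Kashima [4] exclude singular arcs for certain linear ensembles under a nondegeneracy assumption. Bounds on the number of switchings, such as Sussmann's [12], concern a fixed finite-dimensional system.

The closest relative of our question comes from biology, where essentially the same model describes allocation between growth and reproduction. Cohen [3] obtained bang-bang solutions for a known environment. King and Roughgarden [9] showed that a random *horizon* can make intermediate allocations optimal; see also [10]. We know of no earlier bound on the number of switchings for families with different values of $A$, $\sigma$ and $\lambda$.

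We show that, for a bounded family, the obvious compromise is never efficient. Every locally efficient policy is bang-bang with finitely many saving periods. For efficient policies, the number of periods has a bound independent of the number of economies (Theorem 4.5). The bound comes from a compactness argument and is not explicit.

The number of periods depends strongly on the planner's criterion. A planner who maximizes a weighted sum saves during at most one period, possibly after waiting (Theorem 4.7). A maximin planner with $n$ economies uses at most $n$ periods (Theorem 4.6) and can be forced to use $\lceil n/2\rceil$ (Theorem 5.1).

As in [7], we study the zeros of a switching function. For one economy, Lemmas 4.8 and 4.9 of [7] exclude excursions of that function between two zeros. For a family such excursions do occur. We prove that a crowd of zeros produces either a singular arc or a staircase with comparable steps. In both cases a variation with many vanishing moments, followed by a small cut in savings, benefits all economies at once. Varying the integral of the control, rather than the control itself, is a classical device; see Goh [5].

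Section 2 describes the model and Section 3 gives the maximum principle in the form needed. The efficient policies are studied in Section 4. Section 5 contains the lower bounds.

## 2. Families of economic growth models

Fix $T>0$. A *policy* is a measurable function $s\colon[0,T]\to[0,1]$, and policies equal almost everywhere are identified. We say that $s$ *has $m$ saving periods* if it is the indicator function of a union of $m$ disjoint closed intervals of positive length. Put
$$S(t)=\int_0^t s(\tau)\,d\tau,\qquad u(t)=t-S(t),\qquad U=u(T).$$
Thus $S(t)$ and $u(t)$ measure the time spent on saving and on consuming.

Given $A,\sigma,k_0>0$ and $\lambda\ge0$, the capital-to-labor ratio solves $\dot k=(As-\sigma)k$ with $k(0)=k_0$. Set
$$\rho=\sigma+\lambda,\qquad a=A-\rho,\qquad \theta=(a,\rho),\qquad E_\theta(t)=e^{aS(t)-\rho u(t)}.$$
The *welfare* is
$$\int_0^T(1-s)Ak\,e^{-\lambda t}dt=Ak_0J_\theta(s),\qquad\text{where}\quad J_\theta(s)=\int_0^T(1-s)E_\theta\,dt .$$
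The ranking of policies depends only on $\theta$. We therefore call any pair $\theta=(a,\rho)$ with $\rho>0$ and $a>-\rho$ an *economy*. It is weak if $a<0$ and strong if $a>0$. The formula for $J_\theta$ makes sense for all $\theta\in\mathbb R^2$.

The set of policies is weak\* compact in $L^\infty$. Weak\* convergence of policies implies uniform convergence of the functions $S$, so each $J_\theta$ is weak\* continuous.

**Definition 2.1.** Let $\Theta\subset\mathbb R^2$ be nonempty. A policy $\tilde s$ *beats* $s$ on $\Theta$ if $J_\theta(\tilde s)>J_\theta(s)$ for all $\theta\in\Theta$. A policy is *efficient* for $\Theta$ if no policy beats it on $\Theta$. It is *locally efficient* if no policy in some $L^1$-neighborhood of it does so.

This is weak Pareto efficiency, so our upper bounds apply to Pareto optimal policies in particular. For a finite family they also apply to maximin and minimax regret policies. Since $s=(\dot k/k+\sigma)/A$, closeness of policies in $L^1$ amounts to the closeness of trajectories in $W^{1,1}$ used in [7]. Note that a policy which is (locally) efficient for $\Theta$ remains so for any larger set.

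If $U>0$, let $\tau(v)=\min\{t: u(t)=v\}$ for $v\in(0,U)$. The *level function* of $s$ is the nondecreasing function
$$X(v)=S(\tau(v))=\tau(v)-v.$$
Since $\tau(v)\le t$ if and only if $v\le u(t)$, we have
$$u(t)=\operatorname{meas}\{v\in(0,U): v+X(v)\le t\}.\tag{2.1}$$
Hence $(1-s)\,dt$ is the image of Lebesgue measure under $\tau$, and
$$J_\theta(s)=\int_0^U e^{aX(v)-\rho v}\,dv.\tag{2.2}$$
Conversely, let $X\colon(0,U)\to[0,T-U]$ be nondecreasing. Then (2.1) defines a nondecreasing $1$-Lipschitz function with $u(0)=0$ and $u(T)=U$. The policy $1-\dot u$ has level function $X$ almost everywhere.

A *window* is an interval $W=[t',t'']\subset[0,T]$ with $t'<t''$. A *variation of $s$ in $W$* is a function $\eta$ with two properties:

- it vanishes outside $(u(t'),u(t''))$;
- on that interval, $X+\eta$ is nondecreasing with values in $[S(t'),S(t'')]$.

Then $X+\eta$ is, almost everywhere, the level function of a policy $s^\eta$ with the same $U$. By (2.1), $s^\eta=s$ outside $W$.

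## 3. Maximum principle for a family of economies

In Sections 3 and 4 we fix $R>0$ and put $K=[-R,R]\times[0,R]$. For $\theta\in K$ we have $e^{-RT}\le E_\theta\le e^{RT}$. Given a policy $s$, define
$$\psi_\theta(t)=-E_\theta(T)+a\int_t^TE_\theta(\tau)\,d\tau .$$

**Lemma 3.1.** *Uniformly in $\theta\in K$ and in the policies $s,\tilde s$,*
$$J_\theta(\tilde s)-J_\theta(s)=\int_0^T\psi_\theta\,(\tilde s-s)\,dt+O(\|\tilde s-s\|_1^2).$$

*Proof.* Let $h=\tilde s-s$, $H(t)=\int_0^th$ and $A=a+\rho$. Passing from $s$ to $\tilde s$ multiplies $E_\theta$ by $e^{AH}$, and $|H|\le\|h\|_1$. The difference therefore equals
$$\int_0^T[-h+A(1-s)H]E_\theta\,dt+O(\|h\|_1^2).$$
By Fubini's theorem, the coefficient of $h(t)$ is $-E_\theta(t)+A\int_t^T(1-s)E_\theta$. This function has derivative $-aE_\theta$ and equals $-E_\theta(T)$ at $T$, so it is $\psi_\theta$. ∎

Economies near the barrier always welcome a cut in savings, as the next lemma shows.

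**Lemma 3.2.** *There are $a_0,c_0,C_0>0$, depending only on $R$ and $T$, with the following property. If $0<\delta\le S(T)$ and $\tilde s=(1-\delta/S(T))s$, then $\|\tilde s-s\|_1=\delta$ and, for $\theta\in K$,*
$$J_\theta(\tilde s)-J_\theta(s)\ge\begin{cases}c_0\delta&\text{if }|a|\le a_0,\\-C_0\delta&\text{in all cases.}\end{cases}$$

*Proof.* Take $C_0=(1+RT)e^{RT}$, $c_0=e^{-RT}/2$ and $a_0=e^{-2RT}/(2T)$. For every policy we have $|\psi_\theta|\le C_0$, and $\psi_\theta\le-c_0$ if $|a|\le a_0$. Now integrate the derivative given by Lemma 3.1 along the segment from $s$ to $\tilde s$. ∎

For a probability measure $\mu$ on $K$, define the entire function
$$G(x,v)=\int_K a\,e^{ax-\rho v}\,d\mu(\theta)$$
and the *switching function* $\psi=\int_K\psi_\theta\,d\mu$. Then $\psi$ is continuously differentiable, and
$$\dot\psi(t)=-G(S(t),u(t)),\qquad\psi(T)<0.\tag{3.1}$$
We call $(s,\mu)$ an *extremal* if
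$$\int_0^T\psi\,(\tilde s-s)\,dt\le0\quad\text{for every policy }\tilde s.\tag{3.2}$$
Equivalently, $s=1$ a.e. on $\{\psi>0\}$ and $s=0$ a.e. on $\{\psi<0\}$.

The following multiplier rule is of the type found in [11, 13]. Here it has a short direct proof.

**Lemma 3.3.** *If $s$ is locally efficient for a compact set $\Theta\subset K$, then $(s,\mu)$ is an extremal for some probability measure $\mu$ on $\Theta$.*

*Proof.* As $\tilde s$ varies, the functions $\theta\mapsto\int_0^T\psi_\theta(\tilde s-s)\,dt$ form a convex subset of $C(\Theta)$. None of them is strictly positive. Otherwise, by Lemma 3.1 and compactness, $s+\varepsilon(\tilde s-s)$ would beat $s$ for all small $\varepsilon>0$. Separating this set from the open cone of strictly positive functions gives a nonzero positive measure satisfying (3.2), which we normalize. ∎

## 4. Finding the efficient policies

We begin with a way of beating a policy on all of $K$.

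**Lemma 4.1.** *Let $d\ge1$ be an integer and $r=d(d+1)/2+1$. There is $w_0>0$, depending only on $d,R,T$, with the following property. Let $s$ be a policy and $W$ a window of length $w\le w_0$. Suppose that $\chi_1,\dots,\chi_r$ are nonzero on pairwise disjoint sets, and that*

(i) *$\sum z_j\chi_j$ is a variation of $s$ in $W$ whenever $\max|z_j|\le1$;*

(ii) *$\|\chi_j\|_2\ge w^{d-1}$ for all $j$.*

*Then $s$ is beaten on $K$ by a policy at $L^1$-distance at most $2w$.*

*Proof.* Assume $w\le1$ and write $W=[t',t'']$. The polynomials in two variables of degree less than $d$ form a space of dimension $r-1$. So we can choose $z$ with $\max|z_j|=1$ such that $\eta=\sum z_j\chi_j$ satisfies
$$\int\eta(v)\,Q(X(v),v)\,dv=0$$
for all these polynomials $Q$. Put $y=\|\eta\|_2$, so that $y\ge w^{d-1}$.

Where $\eta\ne0$, the point $(X(v),v)$ is within distance $w$ of $(S(t'),u(t'))$. Taylor's formula at the latter point gives, uniformly on $K$,
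$$\Big|\int\eta\,e^{aX-\rho v}dv\Big|\le C_1w^d\|\eta\|_1\le C_1w^dy\le C_1wy^2 .$$
Also $e^{a\eta}-1\ge a\eta+\frac12e^{-RT}a^2\eta^2$. Hence (2.2) yields
$$J_\theta(s^\eta)-J_\theta(s)\ge y^2(c_1a^2-C_1|a|w),$$
where $c_1,C_1>0$ depend only on $d,R,T$.

Since $|\eta|\le\min\{w,S(T)\}$, the number $\delta=wy^2$ satisfies $0<\delta\le\min\{w,S(T)\}$. Apply Lemma 3.2 to $s^\eta$ with this $\delta$, and call the result $\tilde s$. Then $\|\tilde s-s\|_1\le2w$. If $|a|\le a_0$, then
$$J_\theta(\tilde s)-J_\theta(s)\ge y^2(c_1a^2-C_1|a|w+c_0w)\ge y^2\Big(c_0w-\frac{C_1^2w^2}{4c_1}\Big).$$
If $|a|>a_0$, the difference is at least $y^2(c_1a_0^2-C_1Rw-C_0w)$. Both bounds are positive for small $w$. ∎

The difficulty lies in condition (ii), because a policy with many switchings might have steps of very different sizes. The next three lemmas show that extremals cannot escape in this way.

A sequence $(s_i,\mu_i,V_i)$ is called *crowded* if:

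- each $(s_i,\mu_i)$ is an extremal;
- the $V_i\subset[0,T]$ are intervals whose lengths tend to $0$;
- the number of zeros of the switching function $\psi_i$ in $V_i$, which may be infinite, tends to $\infty$.

We write $f\asymp g$ when $C^{-1}g\le f\le Cg$ with a constant $C$ independent of $i$.

**Lemma 4.2.** *After passing to a subsequence of a crowded sequence, there are an integer $D\ge0$ and a compact rectangle, containing $(S_i(t),u_i(t))$ for all $t\in V_i$, on which*
$$G_i(x,v)=b_i(x,v)\,(x-g_i(v)),\qquad b_i\asymp1,\qquad |g_i'|\asymp|P_i|.\tag{4.1}$$
*Here $b_i$ is continuous, $g_i$ is real analytic, and the $P_i$ are monic complex polynomials of degree $D$ with uniformly bounded coefficients.*

*Proof.* We may assume that $s_i\to s$ and $\mu_i\to\mu$ weak\*, and that $V_i$ shrinks to a point $t^*$. Then $S_i\to S$ uniformly, $G_i\to G$ locally uniformly on $\mathbb C^2$, and $\psi_i\to\psi$ in $C^1$. Inequality (3.2) passes to the limit, so $(s,\mu)$ is an extremal.

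By Rolle's theorem, $\psi(t^*)=\dot\psi(t^*)=0$. Thus $G(x^*,v^*)=0$ at $(x^*,v^*)=(S(t^*),u(t^*))$. Since $\psi(T)<0$, we have $G\not\equiv0$. So $\mu$ is not concentrated on $\{a=0\}$, and
$$\partial_xG=\int_K a^2e^{ax-\rho v}d\mu>0\quad\text{on }\mathbb R^2.\tag{4.2}$$

We claim that $G(x^*,\cdot)\not\equiv0$. Suppose otherwise. By (3.1) and (4.2), $\dot\psi\le0$ on $[t^*,T]$, with strict inequality where $S>x^*$. Hence $\psi<0$ on the interval $\{t:S(t)>x^*\}$, and $s=0$ a.e. there. Since $S$ is continuous, this interval must be empty. But then $\dot\psi=0$ on $[t^*,T]$, contradicting $\psi(T)<0$.

By (4.2), the implicit function theorem and Rouché's theorem, there is a polydisc centered at $(x^*,v^*)$ in which the zero sets of $G$ and of $G_i$, for large $i$, are graphs $x=g(v)$ and $x=g_i(v)$. These functions are holomorphic and real for real $v$, and $g_i\to g$ uniformly. For real arguments, the quotient $b_i$ is an average of $\partial_xG_i$ over a segment. Hence $b_i\asymp1$.

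By the claim, $g$ is not constant. Let $D$ be the order of vanishing of $g'$ at $v^*$. Take a smaller closed disc about $v^*$ in which $g'$ has no other zero. For large $i$, Hurwitz's theorem shows that $g_i'$ has exactly $D$ zeros there, and that they tend to $v^*$. Let $P_i$ be the monic polynomial with these zeros. Then $g_i'/P_i$ converges uniformly to $g'(v)/(v-v^*)^D$ on the boundary circle, hence on the disc. The limit has no zeros, which proves (4.1). ∎

**Lemma 4.3.** *In the situation of Lemma 4.2, fix an integer $r\ge1$. For all large $i$, there is a window $W\subset V_i$ with $g_i'>0$ on $u_i(W)$ such that one of the following holds:*

(A) *$\psi_i\equiv0$ on $W$;*

(B) *$W$ is the union of $2r+1$ consecutive intervals, $\psi_i$ vanishes at their endpoints, and its signs in their interiors are $+,-,+,\dots,-,+$.*

*Proof.* We drop the index $i$. Put $\zeta(t)=S(t)-g(u(t))$ on $V$. Then
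$$\dot\psi=-b\,\zeta,\qquad\dot\zeta=s-(1-s)\,g'(u)\quad\text{a.e.}$$
The function $g'$ has at most $D$ zeros, and $u$ is monotone. So $V$ splits into at most $2D+1$ intervals, on each of which either $u$ is constant, or $g'(u)<0$, or $g'(u)>0$.

In the first two cases $\dot\zeta>0$ a.e. Then $\dot\psi$ has at most one zero and $\psi$ has at most two. Therefore, for large $i$, some interval $V'$ with $g'(u)>0$ contains at least $2r+3$ zeros of $\psi$.

Suppose that (A) holds for no window in $V'$. Then $V'$ contains two consecutive zeros $\alpha<\beta$. Between any two such zeros, $s\equiv1$ or $s\equiv0$. So $\dot\zeta=1$ or $\dot\zeta=-g'(u)<0$, and $\zeta$ is strictly monotone on $[\alpha,\beta]$. By Rolle's theorem, $\zeta$ vanishes in $(\alpha,\beta)$. It follows that $\dot\psi(\alpha)\ne0$ and $\dot\psi(\beta)\ne0$.

In particular these zeros are isolated. If $V'$ contains a zero beyond $\beta$, it contains a first one, and the argument applies again. The same holds to the left of $\alpha$. We obtain $2r+3$ consecutive simple zeros. The sign of $\psi$ alternates between them, which gives (B). ∎

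**Lemma 4.4.** *Every crowded sequence has a subsequence along which $s_i$ is beaten on $K$ by a policy $\tilde s_i$ with $\|\tilde s_i-s_i\|_1\to0$.*

*Proof.* Apply Lemma 4.2 and put $d=D+3$ and $r=d(d+1)/2+1$. Take $i$ large and $W$ as in Lemma 4.3, and drop the index. It suffices to verify the hypotheses of Lemma 4.1 in a window contained in $W$.

*Case (A).* Here $S=g(u)$ and $t=u+g(u)$ on $W$, so $X=g$ in the interior of $u(W)$. Let $\gamma>0$ be the minimum of $g'$ on $u(W)$. Take a subwindow of length $w$. Its image under $u$ has length at least $w/(1+\max_{u(W)} g')$. Divide that image into $r$ equal intervals $I_j$, and put
$$\chi_j(v)=\gamma\operatorname{dist}(v,\mathbb R\setminus I_j).$$
For $\max|z_j|\le1$, the function $g+\sum z_j\chi_j$ is nondecreasing and has the same end values as $g$. This gives (i). Moreover $\|\chi_j\|_2\ge cw^{3/2}$ with $c>0$ independent of $w$. We may choose $w$ as small as we like, so (ii) can be achieved.

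*Case (B).* On the $j$-th interval where $\psi>0$, for $1\le j\le r+1$, the function $u$ has a constant value $u_j$ while $S$ increases from $x_{j-1}$ to $x_j$. On the $j$-th interval where $\psi<0$, we have $S=x_j$ while $u$ runs through $I_j=[u_j,u_{j+1}]$. Put
$$h_j=x_j-x_{j-1},\qquad\ell_j=u_{j+1}-u_j,\qquad M_j=\max_{I_j}|P|.$$
Since $\psi$ vanishes at all the endpoints, (3.1) and (4.1) give
$$\int_{x_{j-1}}^{x_j}b(x,u_j)(x-g(u_j))\,dx=0,\qquad\int_{I_j}b(x_j,v)(x_j-g(v))\,dv=0.\tag{4.3}$$
As $b\asymp1$, the first equality implies
$$x_j-g(u_j)\asymp g(u_j)-x_{j-1}\asymp h_j.\tag{4.4}$$

All norms on the polynomials of degree at most $D$ are equivalent. Rescaling $I_j$ to $[0,1]$, we obtain
$$\frac1{\ell_j^2}\int_{I_j}(u_{j+1}-v)|P|\,dv\asymp\frac1{\ell_j^2}\int_{I_j}(v-u_j)|P|\,dv\asymp\max_{3I_j}|P|\asymp M_j,\tag{4.5}$$
where $3I_j$ is the concentric interval of triple length. Since $P$ is monic, we also have $M_j\ge c\ell_j^D$.

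The second equality in (4.3) says that $x_j$ is a weighted mean of the increasing function $g$ over $I_j$, with weight $\asymp1$. Hence, by (4.1) and (4.5),
$$x_j-g(u_j)\asymp\frac1{\ell_j}\int_{I_j}(g(v)-g(u_j))\,dv=\frac1{\ell_j}\int_{I_j}(u_{j+1}-v)g'(v)\,dv\asymp\ell_jM_j .$$
Likewise $g(u_{j+1})-x_j\asymp\ell_jM_j$. Together with (4.4), this gives
$$h_j\asymp\ell_jM_j\asymp h_{j+1}\qquad(1\le j\le r).\tag{4.6}$$

Suppose that $\ell_{j+1}\le\ell_j$. Then $I_{j+1}\subset3I_j$, so $M_{j+1}\le CM_j$. Since $\ell_jM_j\asymp\ell_{j+1}M_{j+1}$ by (4.6), we get $\ell_j\le C'\ell_{j+1}$. The case $\ell_j\le\ell_{j+1}$ is symmetric. As $r$ is fixed, all the $\ell_j$ are comparable.

The $M_j$ are bounded, so (4.6) shows that the length $w$ of $W$ satisfies $w\asymp\ell_j$. It also shows that $h:=\min_jh_j\ge cw^{D+1}$. Let $\chi_j$ equal $h/2$ in the interior of $I_j$ and $0$ elsewhere. Then (i) holds, and $\|\chi_j\|_2\ge cw^{D+3/2}$ with $c>0$ independent of $i$. Since $w\to0$, this is at least $w^{D+2}=w^{d-1}$ for large $i$. ∎

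The main theorem follows.

**Theorem 4.5.** *Let $\Theta$ be a nonempty, finite or infinite, set of economies with $|a|\le R$ and $\rho\le R$.*

(a) *Every locally efficient policy has finitely many saving periods and vanishes near $T$. In particular, it takes only the values $0$ and $1$.*

(b) *Every efficient policy has at most $N(RT)$ saving periods, where $N(RT)<\infty$ depends only on the product $RT$.*

*Proof.* (a) A locally efficient policy $s$ is locally efficient for $K$. By Lemma 3.3 it belongs to an extremal. Let $(s,\mu)$ be any such extremal. If $\psi$ had infinitely many zeros, intervals shrinking to an accumulation point would make the constant sequence $(s,\mu)$ crowded. Lemma 4.4 would then contradict local efficiency.

So $\psi$ has finitely many zeros, and $s$ is the indicator function of $\{\psi>0\}$. Since $\psi(T)<0$, the policy vanishes near $T$ and every saving period ends at a zero of $\psi$.

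(b) Suppose that there are policies $s_i$, efficient for $K$, with $m_i\to\infty$ saving periods. Choose extremals $(s_i,\mu_i)$. Each $\psi_i$ has at least $m_i$ zeros. Divide $[0,T]$ into $\lfloor\sqrt{m_i}\rfloor$ equal intervals, and let $V_i$ be one containing the most zeros. This sequence is crowded, so Lemma 4.4 contradicts efficiency.

Thus there is a bound depending only on $R$ and $T$. Rescaling time replaces $(T,\theta)$ by $(1,T\theta)$ and divides $J_\theta$ by $T$. So the bound depends only on $RT$. ∎

To get explicit bounds, we move the gaps between saving periods. Let $s$ have $m\ge2$ saving periods. The $j$-th gap corresponds to an interval $I_j$ on which $X$ has a constant value $x_j$. Translate this gap in time by a small amount $z_j$, for $j=1,\dots,m-1$. This replaces $x_j$ by $x_j+z_j$ and moves $s$ by at most $2\sum|z_j|$ in $L^1$. By (2.2), $J_\theta$ changes by
$$\sum_{j=1}^{m-1}\gamma_j(\theta)\,(e^{az_j}-1),\qquad\text{where}\quad\gamma_j(\theta)=\int_{I_j}e^{ax_j-\rho v}dv>0.\tag{4.7}$$

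**Theorem 4.6.** *Let $s$ be locally efficient for a bounded set $\Theta$ of economies.*

(a) *If $\Theta$ has $n$ elements, then $s$ has at most $n$ saving periods.*

(b) *Suppose that no strong economy in $\Theta$ has a larger value of $\sigma+\lambda$ than a weak one. Then $s$ has at most one saving period. This applies, in particular, when the economies differ only in $A$.*

(c) *If $\Theta$ has two elements, then $s$ has at most one saving period.*

*Proof.* By Theorem 4.5, the number $m$ of saving periods is finite.

(a) Suppose that $m-1\ge n$. There is $z\neq0$ such that $a\sum_j\gamma_j(\theta)z_j$ vanishes for $n-1$ of the economies. Replacing $z$ by $-z$ if necessary, we make it nonnegative for the remaining one.

Translate the gaps by $\varepsilon z$. By (4.7), every economy with $a\ne0$ gains at least $c\varepsilon^2$, and those with $a=0$ are unaffected. Now apply Lemma 3.2 with $\delta=\varepsilon^3$. For small $\varepsilon>0$ all economies gain strictly, a contradiction.

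(b) Choose $\rho^*$ such that $a(\rho^*-\rho)\ge0$ on $\Theta$, and hence on its closure. Apply Lemma 3.3 to this closure. The function
$$e^{\rho^*v}G(x,v)=\int a\,e^{ax+(\rho^*-\rho)v}d\mu$$
is nondecreasing in both variables. By (3.1), $e^{\rho^*u(t)}\dot\psi(t)$ is nonincreasing. So $\psi$ is first nondecreasing and then nonincreasing, and $\{\psi>0\}$ is an interval. By the proof of Theorem 4.5(a), $s$ is its indicator function.

(c) By (b), we may assume that the economies are $(a,\rho_1)$ and $(-b,\rho_2)$, with $a,b>0$ and $\rho_1>\rho_2$. Suppose that $m\ge2$. Let $q$ be the length of the first gap and $p$ the length of the second saving period. For suitable $u_1$ and $x_2$, the level function equals $x_2-p$ on $(u_1,u_1+q)$. It equals $x_2$ on an adjacent interval to the right, because $s$ ends with consumption.

Keep $u_1$, $x_2$ and the rest of the level function fixed, and let $(p,q)$ vary in a small neighborhood. By (2.2), the first economy gains exactly when
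$$L=\log(1-e^{-ap})+\log(1-e^{-\rho_1q})$$
decreases. The second gains exactly when $\xi+\omega$ increases, where
$$\xi=\log(e^{bp}-1),\qquad\omega=\log(1-e^{-\rho_2q}).$$
In the coordinates $(\xi,\omega)$,
$$\frac{\partial L}{\partial\xi}=\frac{ap}{e^{ap}-1}\cdot\frac{1-e^{-bp}}{bp},\qquad\frac{\partial L}{\partial\omega}=\frac{\rho_1(e^{\rho_2q}-1)}{\rho_2(e^{\rho_1q}-1)}.$$
The first expression is a product of positive, strictly decreasing functions of $p$. The logarithmic derivative of the second with respect to $q$ is
$$\frac{\rho_2}{1-e^{-\rho_2q}}-\frac{\rho_1}{1-e^{-\rho_1q}}<0 .$$
So $L$ is strictly concave in $(\xi,\omega)$. On the line $\xi+\omega=\text{const}$ there are therefore arbitrarily close points with smaller $L$. A further small increase of $\omega$ makes both economies gain, a contradiction. ∎

Next consider a planner who maximizes a weighted sum of welfares, or an expected welfare. The factors $Ak_0$ can be absorbed into the weights.

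**Theorem 4.7.** *Let $\nu$ be a nonzero finite positive Borel measure concentrated on a bounded set of economies. Then $I_\nu(s)=\int J_\theta(s)\,d\nu$ attains its maximum. Every $L^1$-local maximizer of $I_\nu$ has at most one saving period.*

*Proof.* Existence follows from weak\* compactness and continuity. A local maximizer is locally efficient, so it has finitely many saving periods.

If $\nu$ is concentrated on $\{a=0\}$, then Lemma 3.2 shows that $s=0$. Otherwise, suppose that there are at least two periods, and translate the first gap by $z$. By (4.7), $I_\nu$ changes by $\int\gamma_1(\theta)(e^{az}-1)\,d\nu$. This function of $z$ is strictly convex, so it has no local maximum at $0$. ∎

The global maximizers are thus the policies $\mathbf 1_{[\tau,\tau+x]}$ for which $(\tau,x)$ maximizes
$$\Psi(\tau,x)=\int\frac{1-e^{-\rho\tau}+e^{ax}\big(e^{-\rho\tau}-e^{-\rho(T-x)}\big)}{\rho}\,d\nu$$
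over the triangle $\tau,x\ge0$, $\tau+x\le T$. Two features of the single-economy problem are lost.

**Example 4.8** (waiting can be optimal). Let $T=3$ and $\nu=\delta_{(1,1)}+25\,\delta_{(-1,10)}$. Then $\Psi(\tau,0)<3.5$, whereas
$$\Psi(\tfrac12,\tfrac32)>e-1+2.5(1-e^{-5})>4.$$
Moreover $\Psi(0,3)=0$, and $\partial_\tau\Psi(0,x)=(e^x-1)(25e^{-x}-1)>0$ for $0<x<3$. So every global maximizer first consumes, then saves, and then consumes again.

**Example 4.9** (a local solution need not be global). Let $\nu=\delta_{(1/4,1)}+\delta_{(-1/2,1)}$. At $s=0$ we have $\int\psi_\theta\,d\nu\le-2e^{-T}$. By Lemma 3.1, zero saving is a strict local maximizer for every $T$. Its value is less than $2$. For $T\ge6$, however,
$$\Psi(0,T-1)>e^{(T-1)/4}(1-e^{-1})>2.$$

## 5. Policies with many saving periods

We now show that the order of the bound in Theorem 4.6(a) is correct. It follows that the function $N$ of Theorem 4.5 is unbounded.

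**Theorem 5.1.** *For every $n\ge1$ there are a horizon $T$, $n$ economies and initial capitals such that every policy maximizing the smallest of the $n$ welfares has at least $\lceil n/2\rceil$ saving periods. Such policies exist and are efficient.*

*Proof.* Let $m=\lceil n/2\rceil$. Until the last paragraph of the proof, the index $i$ runs from $1$ to $2m-1$. Write
$$Q(z)=(1-z)\prod_{j=1}^{m-1}(z-e^{-j})^2=Q(0)+\sum_i(-1)^ib_iz^i .$$
All roots of $Q$ are positive, so $Q(0)>0$ and every $b_i>0$. Put
$$\kappa=\frac1{Q(0)}\sum_i i\,b_ie^{im},\qquad\theta_i=\big((-1)^{i-1}\kappa e^{-iT},\ i\big).$$
For large $T$ the $\theta_i$ are economies, alternately strong and weak.

*The limit problem.* For a finite positive measure $\pi$ on $[0,1]$, with total mass $|\pi|$, let
$$\Lambda_i(\pi)=(-1)^{i-1}\kappa\int z^i\,d\pi-(e^{i|\pi|}-1).$$
Let $\pi^*=\sum_{j=0}^{m-1}\delta_{e^{-j}}$. We claim that
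$$\Lambda_i(\pi)\ge\Lambda_i(\pi^*)\ \text{ for all } i\quad\Longrightarrow\quad\pi=\pi^*.\tag{5.1}$$
Indeed,
$$\sum_ib_i\Lambda_i(\pi)=\Phi(|\pi|)-\kappa\int Q\,d\pi,\qquad\text{where}\quad\Phi(y)=\kappa Q(0)y-\sum_ib_i(e^{iy}-1).$$
The function $\Phi$ is strictly concave with $\Phi'(m)=0$, and $Q\ge0$ on $[0,1]$. So the sum is maximal exactly when $|\pi|=m$ and $\pi$ is concentrated on the zeros of $Q$. The measure $\pi^*$ has these properties.

Under the hypothesis of (5.1), $\pi$ must have them too, and all the inequalities are equalities. Hence $\pi$ and $\pi^*$ are concentrated on the same $m$ nonzero points and have the same moments of orders $1,\dots,m$. The Vandermonde determinant gives $\pi=\pi^*$.

*Passage to a large horizon.* For a policy $s$, let $\pi_s$ be the image of $s(t)\,dt$ under $t\mapsto e^{-u(t)}$. Then $|\pi_s|=S(T)=T-U$. Integration by parts gives
$$\int_0^T(1-s)Se^{-iu}dt=\frac1i\Big(\int z^id\pi_s-|\pi_s|e^{-iU}\Big).$$
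Expand $e^{aS}=1+aS+O(a^2T^2)$ in the definition of $J_{\theta_i}$. Uniformly in $s$, as $T\to\infty$, we obtain
$$ie^{iT}\big(J_{\theta_i}(s)-J_{\theta_i}(0)\big)=\Lambda_i(\pi_s)+O\big(T^2e^{-T}e^{i|\pi_s|}\big).\tag{5.2}$$

For $T>2m$, let $s^*$ be the indicator function of $\bigcup_{j=0}^{m-1}[2j,2j+1]$. Then $\pi_{s^*}=\pi^*$. Consider any horizons $T\to\infty$ and any policies $s_T$ such that
$$J_{\theta_i}(s_T)\ge J_{\theta_i}(s^*)\quad\text{for all } i.\tag{5.3}$$
Since $\Lambda_1(\pi)\le\kappa|\pi|+1-e^{|\pi|}$, formula (5.2) with $i=1$ shows that the masses $|\pi_{s_T}|$ stay bounded. By (5.2) again, every weak\* limit point of $\pi_{s_T}$ satisfies the hypothesis of (5.1). Thus $\pi_{s_T}\to\pi^*$.

Consequently we can fix $T$ so large that every policy satisfying (5.3) saves a positive amount in each of the sets
$$\{t:|u(t)-j|<1/4\},\qquad j=0,\dots,m-1.$$
The function $u$ is constant on a saving period. So such a policy cannot have fewer than $m$ saving periods.

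*Conclusion.* If $n$ is even, add one more economy arbitrarily. Choose the initial capitals so that all $n$ welfares equal $1$ at $s^*$. A maximin policy exists by weak\* compactness. It is efficient and satisfies (5.3). By Theorem 4.5 and the preceding paragraph, it has at least $m$ saving periods. ∎

Finally, boundedness cannot be dropped from Theorem 4.5. We use the theorem on bounded moments [14, Chapter VI, Section 5]: *if $f$ is continuous on $[0,c]$ and the integrals $\int_0^ce^{iv}f(v)\,dv$, for positive integers $i$, are bounded, then $f=0$.*

**Proposition 5.2.** *Let $s^\circ$ be any policy with $c:=u^\circ(T)/2>0$, and let*
$$\Theta=\{(\pm e^{-ic},\,i): i=1,2,\dots\}.$$
*Then some policy efficient for $\Theta$ coincides with $s^\circ$ on $\{t:u^\circ(t)<c\}$. For instance, an efficient policy can equal $1/2$ on $[0,T/2]$.*

*Proof.* The policies with $J_\theta(s)\ge J_\theta(s^\circ)$ for all $\theta\in\Theta$ form a nonempty weak\* compact set. Maximize over it a combination of all the $J_\theta$ with summable positive weights. A maximizer $s$ is efficient.

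Put $\varepsilon=e^{-ic}$, so that $e^{-iU^\circ}=\varepsilon^2$. For every policy,
$$J_{(\pm\varepsilon,i)}=\frac{1-e^{-iU}}i\pm\varepsilon\int_0^UXe^{-iv}dv+O(\varepsilon^2/i).$$
Adding the two inequalities $J_{(\pm\varepsilon,i)}(s)\ge J_{(\pm\varepsilon,i)}(s^\circ)$ gives $e^{-iU}\le Ce^{-iU^\circ}$ for all $i$. Hence $U\ge U^\circ$.

The parts of the integrals beyond $c$ are $O(\varepsilon)$. The two inequalities, used separately, therefore give
$$\Big|\int_0^c(X-X^\circ)(v)\,e^{i(c-v)}dv\Big|\le C\quad\text{for all } i.$$
With $H(v)=\int_0^v(X-X^\circ)$, this integral equals $H(c)+i\int_0^cH(c-v)e^{iv}dv$. The theorem on bounded moments gives $H=0$. So $X=X^\circ$ a.e. on $(0,c)$. By (2.1), $\min\{u,c\}=\min\{u^\circ,c\}$, which proves the assertion. The example is $s^\circ\equiv1/2$. ∎

**Remark 5.3.** In economic terms, the members of a bounded family can unanimously improve on any plan that uses an intermediate propensity to save. An efficient compromise concerns the *timing* of saving. If welfare is added up, or if only the productivity is uncertain, there is at most one investment campaign. If the worst-off member is to be protected, repeated campaigns can be unavoidable. This requires at least three economies, among them a strong one with a larger value of $\sigma+\lambda$ than a weak one.

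Two quantitative questions remain open. One is the growth rate of $N(RT)$. The other is the exact largest number of saving periods for $n$ economies. We have shown that it equals $1$ for $n\le2$ and lies between $\lceil n/2\rceil$ and $n$ in general.

## References

[1] M. S. Aronna, G. de Lima Monteiro and O. Sierra, *Singular arcs on average optimal control-affine problems*, arXiv:2503.20569.

[2] P. Bettiol and N. Khalil, *Necessary optimality conditions for average cost minimization problems*, Discrete Contin. Dyn. Syst. Ser. B **24** (2019), 2093–2124.

[3] D. Cohen, *Maximizing final yield when growth is limited by time or by limiting resources*, J. Theoret. Biol. **33** (1971), 299–307.

[4] S. Ganguly and K. Kashima, *Robust maximum hands-off optimal control: existence, maximum principle, and $L^0$-$L^1$ equivalence*, arXiv:2601.07256.

[5] B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control **4** (1966), 716–731.

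[6] V. T. Huong, *Solution existence theorems for finite horizon optimal economic growth problems*, arXiv:2001.03298.

[7] V. T. Huong, J.-C. Yao and N. D. Yen, *Optimal processes in a parametric optimal economic growth model*, Taiwanese J. Math. **24** (2020), 1283–1306.

[8] V. T. Huong, J.-C. Yao and N. D. Yen, *Optimal economic growth problems with high values of total factor productivity*, Appl. Anal. **101** (2022), 1315–1329.

[9] D. King and J. Roughgarden, *Graded allocation between vegetative and reproductive growth for annual plants in growing seasons of random length*, Theoret. Population Biol. **22** (1982), 1–16.

[10] O. Mitesser, N. Weissel, E. Strohm and H.-J. Poethke, *Adaptive dynamic resource allocation in annual eusocial insects: environmental variation will not necessarily promote graded control*, BMC Ecology **7** (2007), Article 16.

[11] A. Scagliotti, *Minimax problems for ensembles of control-affine systems*, arXiv:2405.05782.

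[12] H. J. Sussmann, *A bang-bang theorem with bounds on the number of switchings*, SIAM J. Control Optim. **17** (1979), 629–651.

[13] R. B. Vinter, *Minimax optimal control*, SIAM J. Control Optim. **44** (2005), 939–968.

[14] K. Yosida, *Functional Analysis*, sixth edition, Springer, Berlin, 1980.
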